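\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newenvironment{pv}{\par\textit{Proof}: }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Ghost photons in sparse regression for $\gamma$ spectrometry: a sharp threshold in the pulse exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the counting of photons by non-negative LASSO regression on a dictionary of gamma shapes, in which each run of consecutive coefficients above a threshold $\eta$ is declared to be one photon. We ask how many runs a single rising edge produces when the true pulses are broader than those of the dictionary. For a small penalty, the answer is governed by the exponent $\theta$ of the widest shape $t^\theta e^{-t}$. If $\theta\le1$, the support of the continuous-time solution begins with one interval. For every real $\theta>1$, this interval is preceded by infinitely many spikes, which accumulate at a geometric rate. On finely sampled noisy data, one photon is then counted a number of times of exact order $\log(1/\eta)$, whereas it is not counted at all when $\theta<1$. The problem reduces to an obstacle problem for $(1-d^2/dt^2)^{\theta+1}$, and the main difficulty is that this operator is in general nonlocal and has no maximum principle. The results show that chattering, known in optimal control with state constraints, occurs at every fractional order above two.
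\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{hoton} counting is the basic way of measuring the activity of a radioactive source. Every photon absorbed by the detector leaves an electrical pulse, so that the recorded current is
\begin{equation}\label{eq:shot}
y(t)=\sum_{n=1}^M E_n\Phi_n(t-T_n),
\end{equation}
where $T_n$, $E_n$ and $\Phi_n$ are the arrival time, the energy and the pulse shape of the $n$-th photon. To separate overlapping pulses, Sepulcre, Trigano and Ritov~\cite{STR} regress the sampled signal on shifted gamma shapes by a non-negative LASSO (NNLASSO). The true shapes do not belong to the dictionary, and one pulse activates several consecutive time blocks. They therefore discard the blocks of weight below a threshold $\eta$, and count each remaining run of blocks as one photon.

This rule supposes that one pulse gives one run. The results of~\cite{STR} place the retained blocks near true arrivals and bound the error in terms of the observed block pattern, but they do not describe that pattern. We ask here into how many runs the NNLASSO breaks the rising edge of a pulse which is missing from its dictionary.

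The support of the LASSO on fine grids has been much studied through its continuous-time limit, a convex problem over measures~\cite{BP}. Duval and Peyr\'e~\cite{DP15} proved that, under a nondegeneracy condition, this limit returns the right number of spikes at low noise, and that a thin grid typically replaces each spike by two adjacent ones~\cite{DP17}. Positive measures are treated in~\cite{DDP}. These results support the merging of adjacent blocks, but they concern finite combinations of dictionary shapes, up to an error which is small compared with the penalty. Our question lies in the opposite regime.

The closest precedent for what we find comes from optimal control. Junctions with a state constraint of high order are severely restricted~\cite{JLS}, and Robbins~\cite{Rob} exhibited, for a constraint of order three, optimal paths which touch the constraint at a geometric sequence of times before staying on it. See~\cite{Wang} for recent work on such chattering. Robbins' example corresponds to the exponent $\theta=2$ below, and its analysis rests on an ordinary differential equation. A gamma shape of real exponent $\theta$ leads instead to an obstacle problem for an operator $(1-d^2/dt^2)^s$ with $s=\theta+1$. The obstacle problem for the fractional Laplacian of order $1<s<2$ is studied in~\cite{DHP}. A change from diffuse to atomic minimizers, at the same singularity of the kernel as $s=2$, is known for a one-dimensional interaction energy~\cite{Frank}. We know of no earlier description of the contact set for non-integer $s>2$, nor of an earlier link between chattering and the LASSO.

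Section~\ref{sec:model} sets out the model and the estimator. Section~\ref{sec:results} states the results: an infinite cascade of spikes appears if and only if $\theta>1$, and it produces a number of ghost photons of order $\log(1/\eta)$. Section~\ref{sec:appl} applies them to trains of gamma pulses. All proofs are in the appendices.

\section{Sparse regression with an incomplete dictionary}\label{sec:model}

\subsection{Model and assumptions}

The dictionary consists of $p\ge1$ shapes $g_j(t)=c_jt_+^{\theta_j}e^{-b_jt}$, with $c_j,\theta_j,b_j>0$. Unlike~\cite{STR}, we do not truncate their exponential tails. The origin of time is the first arrival. We make two assumptions.

\begin{itemize}
\item[(A1)] The shape $g\eqdef g_1$ has a strictly larger area than the others. Units of time and amplitude are chosen so that
\[
g(t)=\frac{t_+^{\theta}e^{-t}}{\Gamma(\theta+1)},\qquad \int g_j<1\quad(j\ge2).
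\]
\item[(A2)] The signal is $y=g*f_0$, where $f_0$ is continuous on $\R$, zero on $(-\infty,0]$ and positive on $(0,\infty)$. It is smooth and nondecreasing on some interval $(0,\ell_0)$, and $f_0(t)\sim C_0t^{\nu}e^{-bt}$ as $t\to\infty$, with $C_0>0$ and $0<b<1$.
\end{itemize}
When the shapes have equal $L^2$ norms, as in~\cite{STR}, $g$ is the widest of them. Assumption (A2) says that the true pulses are wider still. Examples are given in Section~\ref{sec:appl}.

We observe $y_i=y(t_i)+\varepsilon_i$ at the times $t_i=t_0+i\Delta t$, $0\le i<N$. The start $t_0<0$ of the record is fixed, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables with fixed $\sigma\ge0$.

\subsection{Additional notations}

We write $s\eqdef\theta+1$, $D\eqdef d/dt$ and $\check g(t)\eqdef g(-t)$. The letters $c,C$ denote positive constants which may change from line to line. Convolution by $g$ has the causal inverse $(1+D)^s$, and convolution by $\check g$ has the anticausal inverse $(1-D)^s$. The kernels of both inverses are smooth and exponentially decaying away from the origin.

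For $0\le\rho\le1$, let $L_\rho$ be the Fourier multiplier $(\rho^2+\xi^2)^s$. Thus $L\eqdef L_1=(1+D)^s(1-D)^s$, and $L_\rho[V(\rho\,\cdot)]=\rho^{2s}(LV)(\rho\,\cdot)$. Away from the origin, the kernel of $L_\rho$ is
\begin{equation}\label{eq:kernel}
k_\rho(x)=-\frac{\sin\pi s}{\pi}\int_\rho^\infty(q^2-\rho^2)^se^{-q|x|}\,dq .
\end{equation}
Its sign alternates with the integer part of $s$. To treat all cases together, we set
\[
d\eqdef1\ \text{ if }\sin\pi s>0,\qquad d\eqdef0\ \text{ otherwise}.
\]
On $(0,\infty)$, the derivative $k_\rho^{(d)}$ is then positive and decreasing, unless $s$ is an integer, in which case it vanishes. The behavior of~\eqref{eq:kernel} at $0$ and at infinity gives
\begin{equation}\label{eq:harnack}
|k_1^{(d+1)}(x)|\le C(1+1/x)\,k_1^{(d)}(x),\qquad x>0 .
\end{equation}

Let $J$ be an open interval and $f$ a bounded function on $J$. A finite nonnegative measure $V$ with compact support \emph{solves the obstacle problem $(\rho,f)$ on $J$} if, for some measure $\mu\ge0$,
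\begin{equation}\label{eq:obstacle}
L_\rho V=\mu-f\quad\text{and}\quad V\mu=0\qquad\text{on }J .
\end{equation}
The first equation makes $V$ a continuous function on $J$ (Lemma~\ref{lem:reg}), so the second is meaningful. We call $f$ the source and denote the mass of $V$ by $\|V\|_1$. A zero of $V$ is \emph{flat} if all derivatives of order $<s$ vanish there.

If a smooth cutoff $0\le\chi\le1$ equals one near $\overline J$, then $\chi V$ satisfies~\eqref{eq:obstacle} with the same $\mu$ and the source
\begin{equation}\label{eq:cutoff}
f(x)+\int k_\rho(x'-x)\,(1-\chi(x'))\,V(dx') .
\end{equation}
When $\rho=1$, this rule also applies to a bounded function $V$. We fix a cutoff $\chi_*$ equal to one on $[-5,5]$ and supported in $[-6,6]$.

\subsection{Overview of the estimation procedure}

Up to the units of $\bbe$, $r$ and $\eta$, the method of~\cite{STR} computes a minimizer $\widehat\bbe$, over $\bbe\ge0$, of
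\begin{equation}\label{eq:lasso}
\frac{\Delta t}{2}\sum_{i=0}^{N-1}\Bigl(y_i-\sum_{k=0}^{N-1}\sum_{j=1}^p\beta_{k,j}\,g_j(t_i-t_k)\Bigr)^2+r\sum_{k,j}\beta_{k,j}.
\end{equation}
Block $k$ is retained if $\sum_j\widehat\beta_{k,j}>\eta$. An arrival is declared at the start of each maximal run of retained blocks. Let $\widehat M$ be the number of declared arrivals, and $\widehat M_T$ the number of those up to time $T$. The estimated activity $\widehat\lambda$ is $\widehat M$ divided by the time elapsed from $t_0$ to the last declared arrival.

The continuous-time version of~\eqref{eq:lasso} is the minimization, over finite measures $\mu_j\ge0$, of
\begin{equation}\label{eq:blasso}
\frac12\|e\|_{L^2(\R)}^2+r\sum_j\mu_j(\R),\qquad e\eqdef y-\sum_jg_j*\mu_j .
\end{equation}
Minimizers exist by vague compactness, and by strict convexity they share the same residual $e$. They are characterized by the Karush--Kuhn--Tucker (KKT) conditions
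\begin{equation}\label{eq:kkt}
u_j\eqdef r-\check g_j*e\ge0,\qquad u_j\mu_j=0,\qquad j=1,\dots,p .
\end{equation}
Since $u_j\to r$ at infinity, they are all supported in one compact set. We write $u\eqdef u_1$ and $\mu\eqdef\mu_1$.

\section{Theoretical results}\label{sec:results}

\subsection{Reduction to an obstacle problem and structure of its contact set}

The first proposition shows that, for a small penalty, only the widest shape is used, and that the fitted signal is close to $y-r$ soon after the first arrival.

\begin{prop}\label{prop:reduction}
Assume (A1) and (A2), fix $T>0$, and let $r\to0$.
\begin{enumerate}
\item[(a)] We have $\sup_\R u=O(r)$, and uniformly in $t\le T$,
\begin{equation}\label{eq:ulower}
u_j(t)\ge r\Bigl(1-\int_0^\infty g_j(x-t)\,dx-o(1)\Bigr).
\end{equation}
\item[(b)] For small $r$, the measures $\mu_j$, $j\ge2$, vanish on $(-\infty,T]$, the restriction of $\mu$ to $(-\infty,T]$ is unique, and $Lu=\mu-(f_0-r)$ there.
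\item[(c)] For small $r$, the zero set of $u$ has a connected component $[t_*,t^*]$ with $0<t_*\to0$ and $t^*\to\infty$. Moreover
\begin{equation}\label{eq:fit}
g*\mu=y-r+\omega\quad\text{on }[t_*,T],
\end{equation}
where $\omega\eqdef(1-D)^s(u\1_{[t^*,\infty)})$ and each of its derivatives are $o(r)$ uniformly on $(-\infty,T]$.
\end{enumerate}
\end{prop}
\begin{pv} See Appendix~\ref{app:reduction}. \end{pv}

Equation~\eqref{eq:fit} explains the role of $\theta=1$. If nothing were selected before $t_*$, the fitted signal would have a corner at $t_*$, like $(y-r)_+$. Pulses with $\theta\le1$ can draw a corner. A superposition of pulses with $\theta>1$ is continuously differentiable, so some mass must be placed before $t_*$. The next proposition shows that finitely many spikes are never enough.

\begin{prop}\label{prop:gap}
Let $s>2$. There is $\rho_0>0$ with the following property. Let $0\le\rho\le\rho_0$, and let $V$ solve the obstacle problem $(\rho,f)$ on an interval containing $[0,1]$, with $f$ absolutely continuous and $(-D)^df\ge0$ on $(0,1)$. Assume that $\supp V\subset[0,\infty)$, that $V(1)=0$, and that $V$ is not identically zero on $(0,1)$. Then $\mu((0,1))>0$.
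\end{prop}
\begin{pv} See Appendix~\ref{app:gap}. \end{pv}

In other words, between a contact interval and a nearby contact point there is always another contact point. The following result makes this quantitative.

\begin{prop}\label{prop:cascade}
Let $s>2$, and let $v$ solve the obstacle problem $(1,f)$ near $0$, with $f$ smooth and $(-D)^df(0)>0$. Assume that $\min\supp v=0$ and that $v$ has arbitrarily small positive zeros. Then there are $c,C,\kappa>0$ such that, for all small $\rho>0$:
\begin{enumerate}
\item[(a)] $v$ has at most $C$ zeros in $[\rho,2\rho]$;
\item[(b)] $\mu$ has an atom of mass at least $c\rho^2$ in $(c\rho,\rho)$;
\item[(c)] $\mu([-\rho,\rho])\le C\rho^\kappa$;
\item[(d)] the ratio $\mu((0,\rho))/\rho$ stays in $[c,C]$ if $s$ is an integer. As $\rho\to0$, it tends to $0$ if $\sin\pi s>0$ and to $\infty$ if $\sin\pi s<0$.
\end{enumerate}
\end{prop}
\begin{pv} See Appendix~\ref{app:cascade}. \end{pv}

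\subsection{Bounds for the number of ghost photons}

We can now describe the NNLASSO solution for every exponent.

\begin{theo}\label{th:structure}
Assume (A1) and (A2), and fix $T>0$. For every sufficiently small $r>0$, the measure $\mu$ has a positive continuous density on $(t_*,T]$, and the following holds.
\begin{enumerate}
\item[(i)] If $\theta<1$, then $\mu$ vanishes on $(-\infty,t_*]$.
\item[(ii)] If $\theta=1$, its restriction to $(-\infty,t_*]$ is a single atom at $t_*$.
\item[(iii)] If $\theta>1$, its restriction to $(-\infty,t_*]$ is an infinite sum $\sum_{k\ge1}m_k\delta_{t_*-z_k}$, with $m_k>0$ and $z_1>z_2>\cdots$. There are $c,C>0$ such that $ce^{-Ck}\le z_k\le Ce^{-ck}$ and, for all small $\eta$,
\begin{equation}\label{eq:count}
c\log\frac1\eta\le\bigl|\{k\,;\ m_k>\eta\}\bigr|\le C\log\frac1\eta .
\end{equation}
None of the points $t_*-z_k$ is a flat zero of $u$. The ratio $\rho^{-1}\sum_{z_k<\rho}m_k$ behaves as in Proposition~\ref{prop:cascade}(d).
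\end{enumerate}
\end{theo}
\begin{pv} See Appendix~\ref{app:theorems}. \end{pv}

No genericity or nondegeneracy condition is needed: the cascade is present for every $\theta>1$, every signal satisfying (A2), and every small $r$. The last assertion separates the fractional cascades from that of~\cite{Rob}. For integer $\theta$, the spikes carry a mass comparable to the length they occupy. They are much lighter for $\theta\in(1,2)\cup(3,4)\cup\cdots$, and much heavier for $\theta\in(2,3)\cup(4,5)\cup\cdots$.

The second theorem returns to the sampled and noisy signal.

\begin{theo}\label{th:sampled}
Fix $T$ and a sufficiently small $r$, under the assumptions of Theorem~\ref{th:structure}. Let $\Delta t\to0$ and $N\Delta t\to\infty$, with $N$ bounded by a power of $1/\Delta t$.
\begin{enumerate}
\item[(i)] If $\theta<1$, then $\Pr(\widehat M_T=0)\to1$ for every fixed $\eta>0$.
\item[(ii)] If $\theta>1$, there are $c,C>0$ such that, for every sufficiently small fixed $\eta>0$, with probability tending to one,
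\[
c\log\frac1\eta\le\widehat M_T\le C\log\frac1\eta\qquad\text{and}\qquad\widehat\lambda\ge c\log\frac1\eta .
\]
If instead $\eta=0$, or $\eta\to0$ at any rate, then $\widehat M_T\to\infty$ in probability.
\end{enumerate}
\end{theo}
\begin{pv} See Appendix~\ref{app:theorems}. \end{pv}

The constants depend on the signal, the dictionary, $t_0$ and $r$, but not on $\sigma$. The ghost photons are thus not caused by noise, and they remain when $\sigma=0$.

\section{Applications}\label{sec:appl}

\subsection{Trains of gamma pulses}

Let $\Phi(t)=t_+^{\vartheta}e^{-bt}$, with $\vartheta>\theta+1$ and $0<b<1$. Expanding $e^{(1-b)t}$ in series gives $\Phi=g*f_0$, where
\[
f_0(t)=e^{-t}\sum_{i\ge0}\frac{(1-b)^i}{i!}\,\frac{\Gamma(\vartheta+i+1)}{\Gamma(\vartheta+i+1-s)}\,t_+^{\vartheta-s+i}.
\]
This function is continuous, positive on $(0,\infty)$, and increasing near $0$. By the asymptotics of Kummer's function, it is equivalent to $(1-b)^st^\vartheta e^{-bt}$ at infinity. Hence any train~\eqref{eq:shot} of such pulses, with $0=T_1<\dots<T_M$, positive energies and parameters depending on $n$, satisfies (A2).

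Take $T>T_M$, $\theta>1$ and $r$ small. The order of $\widehat M_T$ in Theorem~\ref{th:sampled} is then unrelated to $M$. All these arrivals are declared near $T_1$, and none is declared near $T_2,\dots,T_M$.

The squared area of $t^{\theta_j}e^{-b_jt}$, normalized in $L^2$, is $2\sqrt\pi\,\Gamma(\theta_j+1)/(b_j\Gamma(\theta_j+\frac12))$. On a rectangular grid of parameters, (A1) therefore holds for the largest exponent and the smallest decay rate. The grid used in~\cite{STR} gives $\theta=10$.

\subsection{Almost matched pulses}

The mismatch need not be large. For $0<\epsilon<1$, the function
\[
f_0(t)=(1-\epsilon)\epsilon^{-2}t_+e^{-t/\epsilon}+\tfrac{\epsilon}{4}t_+e^{-t/2}
\]
satisfies (A2), and $g*f_0\to g$ uniformly and in $L^2$ as $\epsilon\to0$. For $\theta>1$ there are thus pulses arbitrarily close to a dictionary shape which are split into infinitely many spikes at all small penalties. In the stability theorems of~\cite{DP15,DDP}, it is the requirement that the error be small compared with $r$ which excludes such behavior.

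\section{Conclusion}

We determined how the non-negative LASSO represents the rising edge of a pulse broader than its dictionary. It uses one interval when the widest shape has exponent at most one, and adds an infinite cascade of spikes otherwise. Merging consecutive blocks does not remove the cascade, and thresholding leaves a logarithmic number of ghost photons. The results are asymptotic, and their constants are not explicit. They do not cover pulses lying between two shapes of the dictionary, the far tail of the signal, or the sampled count at $\theta=1$.

\appendices

\section{Technical lemmas}

In this appendix $s>1$, and all constants are uniform in $\rho\in[0,1]$.

\begin{lem}\label{lem:reg}
Suppose that $L_\rho V=\mu-f$ on $J$, with $\mu\ge0$ and $\|V\|_1+\sup_J|f|\le1$. Near any compact $J'\subset J$, the mass of $\mu$ is bounded, and so are the norms of $V$ in $H^{s+1/2}$ and in $C^\alpha$, for each $\alpha<2s-1$.
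\end{lem}
\begin{pv}
Testing the equation against a cutoff bounds $\mu$. Let $\zeta\in C_c^\infty(J)$ equal one near $J'$, let $\widehat\psi\in C_c^\infty(\R)$ equal one near $0$, and define $Q$ by $\widehat Q=(1-\widehat\psi)(\rho^2+\xi^2)^{-s}$. Then
\[
V=\psi*V+Q*\bigl((1-\zeta)L_\rho V\bigr)+Q*\bigl(\zeta(\mu-f)\bigr).
\]
Away from the origin, $Q$ is smooth with rapidly decaying derivatives, and $L_\rho V$ is bounded in $H^{-2s-1}$. The first two terms therefore have bounded derivatives of all orders near $J'$. The Fourier transform of the third is $O((1+|\xi|)^{-2s})$, which gives both bounds.
\end{pv}

The next lemma is a nonlocal version of the compact support property of higher-order equations~\cite{Bernis}. We prove it by De Giorgi's iteration.

\begin{lem}\label{lem:core}
Let $J'\subset J$ be a compact interval and $c_0>0$. If $V$ solves the obstacle problem $(\rho,f)$ on $J$ with $c_0\le f\le1/c_0$, and $\|V\|_1$ is small enough in terms of $s,J,J',c_0$, then $V=0$ on $J'$.
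\end{lem}
\begin{pv}
Choose cutoffs $\chi_n\in C_c^\infty(J)$, $n\ge0$, equal to one on $J'$, such that $\chi_n=1$ within distance $c2^{-n}$ of $\supp\chi_{n+1}$ and $|\chi_n^{(i)}|\le C_i2^{ni}$. Put
\[
V_{-1}=V,\qquad V_n=\chi_n^2V,\qquad X_n=\|V_n\|_{H^s}^2+\|V_n\|_1 .
\]
For $0\le i\le n$, the measure $V_{i-1}-V_i$ lies between $0$ and $V_{i-1}$, and its support is at distance at least $c2^{-i}$ from $\supp\chi_{n+1}$. On the latter set, by~\eqref{eq:kernel},
\begin{equation}\label{eq:tail}
|L_\rho(V-V_n)|\le\sum_{i=0}^nC^{i+1}\|V_{i-1}\|_1 .
\end{equation}
As long as this sum is at most $c_0/2$, testing~\eqref{eq:obstacle} against $V_{n+1}$ gives $\langle L_\rho V_n,V_{n+1}\rangle\le-\frac{c_0}2\|V_{n+1}\|_1$. With $W=\chi_{n+1}V_n$, we obtain
\[
\langle L_\rho W,W\rangle+\frac{c_0}2\|V_{n+1}\|_1\le\langle[L_\rho,\chi_{n+1}]V_n,W\rangle\le C^{n+1}\|V_n\|_{H^{s-1}}\|W\|_{H^s}.
\]
The commutator bound follows from Young's inequality, since the values of the symbol at $\xi$ and $\xi'$ differ by at most $C(1+|\xi-\xi'|)^{2s}(1+|\xi|)^s(1+|\xi'|)^{s-1}$.

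Now $\|W\|_{H^s}^2\le C\langle L_\rho W,W\rangle+C\|V_n\|_{L^2}^2$ and $V_{n+1}=\chi_{n+1}W$. Interpolating between $H^s$ and $H^{-1}\supset L^1$, with $\gamma=1/(s+1)$, we get
\[
X_{n+1}\le C^{n+1}\|V_n\|_{H^{s-1}}^2\le C^{n+1}\|V_n\|_{H^s}^{2-2\gamma}\|V_n\|_1^{2\gamma}\le C^{n+1}X_n^{1+\gamma}.
\]
By Lemma~\ref{lem:reg}, $\|V_0\|_{H^s}$ is bounded, so $X_1\le C\|V\|_1^{2\gamma}$. Fix a large $B$. If $\|V\|_1$ is small enough, induction shows that $X_n\le X_1B^{1-n}$ and that the sum in~\eqref{eq:tail} stays below $c_0/2$. Hence $X_n\to0$.
\end{pv}

\begin{lem}\label{lem:flat}
Let $s>2$, and let $V$ solve the obstacle problem $(\rho,f)$ on $J\supset[0,z]$, with $f$ absolutely continuous and $\supp V\subset[0,\infty)$. Assume that $z>0$ is a flat zero. Put $V_1=V\1_{[0,z]}$, $V_2=V-V_1$, and $h=f+L_\rho V_2$ on $(0,z)$. Then
\begin{equation}\label{eq:flat}
\langle L_\rho V_1,V_1\rangle+\int_0^zV_1h=0,\qquad\text{and, if }d=1,\qquad\int_0^zV_1h'=0 .
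\end{equation}
In particular, $V_1=0$ if $h\ge0$, or if $(-D)^dh>0$.
\end{lem}
\begin{pv}
Let $m=\lceil s\rceil$. Since $m<2s-1$, $V$ is of class $C^m$ on $J$. Both $0$ and $z$ are flat, so $V_1^{(m)}=\1_{[0,z]}V^{(m)}$ and $V_1\in H^s$. If $d=1$, then $|s+\frac12-m|<\frac12$. Multiplication by the indicator of an interval preserves $H^t$ for $|t|<\frac12$, so Lemma~\ref{lem:reg} gives $V_1\in H^{s+1/2}$.

We may therefore test~\eqref{eq:obstacle} against $D^iV_1$ for $0\le i\le d$. These functions vanish on $\supp\mu$, where $V$ is minimal. We have $\langle L_\rho V_1,V_1'\rangle=0$ because the symbol is even. Finally, the term $\langle L_\rho V_2,D^iV_1\rangle$ is given by the kernel~\eqref{eq:kernel}: translate $V_1$ to the left, and let the translation tend to zero by monotone convergence.
\end{pv}

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

Let $R$ be the last time at which $f_0=r$. We compare the solution with
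\[
\widetilde\mu=(f_0-r)_+,\qquad\widetilde e=r\1_{[0,R]},\qquad\widetilde u_j=r-\check g_j*\widetilde e\ge0 .
\]
Put $e_1=y-g*\widetilde\mu=g*\min(f_0,r)$. By~\eqref{eq:kkt},
\begin{equation}\label{eq:compare}
\langle e-\widetilde e,e-e_1\rangle=\int(\widetilde u_1-u)\,d\widetilde\mu-\sum_j\int\widetilde u_j\,d\mu_j\le\int\widetilde u_1\,d\widetilde\mu-\int u\,d\widetilde\mu .
\end{equation}
Fix $b'\in(b,1)$. By (A2), $f_0(t)\le Cre^{b'(R-t)}$ on $[0,R]$. As $\widetilde u_1(t)=r\int_{R-t}^\infty g$ on this interval, $\int\widetilde u_1\,d\widetilde\mu=O(r^2)$. Again by (A2), $f_0\ge r$ on $[1,R-C]$, and $f_0(t)\le Cre^{-b(t-R)/2}$ for $t\ge R$. Consequently
\[
\|e_1-\widetilde e\|_2\le\|\min(f_0,r)-\widetilde e\|_2+\|g*\widetilde e-\widetilde e\|_2=O(r).
\]
It follows from~\eqref{eq:compare} that
\begin{equation}\label{eq:apriori}
\|e-\widetilde e\|_2=O(r),\qquad\int u\,d\widetilde\mu=O(r^2).
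\end{equation}
In particular $\sup u=O(r)$.

Let $e_0$ be a weak limit point of $(e-\widetilde e)/r$ in $L^2$. Along the corresponding sequence, $u/r\to-\check g*e_0$ locally uniformly on $(0,\infty)$. This limit is zero by the second bound in~\eqref{eq:apriori}. Since $(1-D)^s$ is anticausal, $e_0=0$ on $(0,\infty)$. Thus $(e-\widetilde e)/r\to0$ weakly in $L^2(0,\infty)$. The functions $g_j(\cdot-t)$, $t\le T$, form a precompact subset of that space, and $e\le y=0$ on $(-\infty,0)$. This proves~\eqref{eq:ulower}.

For $j\ge2$, \eqref{eq:ulower} and (A1) give $u_j>0$, and hence $\mu_j=0$, on $(-\infty,T]$. On this half-line $g*\mu=y-e$, which determines $\mu$ by causality. Applying $(1+D)^s$ to the identity $(1-D)^su=r-e$ gives the equation for $Lu$. As $T$ is arbitrary, (b) follows.

Let $J$ be a bounded interval with closure in $(0,\infty)$. After a fixed cutoff, $u$ has mass $O(r)$ and, by~\eqref{eq:cutoff}, solves an obstacle problem on $J$ with source $f_0+O(r)$. By Lemma~\ref{lem:core}, $u$ vanishes on any given compact subset of $(0,\infty)$ when $r$ is small. This defines $[t_*,t^*]$, with $t^*\to\infty$, and $t_*\to0$ by~\eqref{eq:ulower}. The bounds on $\omega$ follow from $u=O(r)$ and $t^*\to\infty$. Finally, let $u^-=u\1_{(-\infty,t_*]}$. Then
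\begin{equation}\label{eq:w}
w\eqdef(1-D)^su^-=g*\mu-(y-r+\omega)\quad\text{on }(-\infty,T],
\end{equation}
and $w$ vanishes after $t_*$ by anticausality. This is~\eqref{eq:fit}. It implies $y(t_*)\ge r-o(r)$, so that $t_*>0$.

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

We construct a test function supported in $[0,1]$ whose image under $L_\rho$ is nonnegative on $(0,1)\cup(1,\infty)$. For $0<a<2s-1$, consider the Kelvin transform of a one-sided power,
\[
\phi_a(x)\eqdef x_+^a(1-x)_+^{2s-1-a}.
\]
On $x>0$, the Riemann--Liouville derivative $D_+^{2s}$ maps $x_+^\nu$ to $\Gamma(\nu+1)x^{\nu-2s}/\Gamma(\nu+1-2s)$, see~\cite{SKM}. The binomial series gives, on $(0,1)$,
\[
D_+^{2s}\phi_a=\frac{\Gamma(a+1)}{\Gamma(a+1-2s)}\,x^{a-2s}(1-x)^{-1-a}.
\]
By symmetry, the right-sided derivative $D_-^{2s}\phi_a$ is the same function with the constant $\Gamma(2s-a)/\Gamma(-a)$. Since $D_+^{2s}+D_-^{2s}=2\cos(\pi s)L_0$, the reflection formula yields
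\begin{equation}\label{eq:kelvin}
L_0\phi_a=K_a\,x^{a-2s}(1-x)^{-1-a},\qquad K_a=\frac{\Gamma(a+1)\Gamma(2s-a)}{\pi}\sin\pi(s-a).
\end{equation}
The case $\cos\pi s=0$ follows by continuity in $s$.

Choose $a\in(0,2-d)$ with $\sin\pi(s-a)>0$. This is possible for $d=0$ because $a$ runs over a full period, and for $d=1$ any small $a$ will do. Set
\[
\Psi(x)=x_+^{a+d}(1-x)_+^{2s-1-a},\qquad\phi=D^d\Psi,\qquad a'=2s-1-a-d .
\]
The function $\phi$ is continuous, and vanishes to order $a$ at $0$ and to order $a'$ at $1$. For $d=1$ we have $\phi=(a+1)\phi_a-(2s-1-a)\phi_{a+1}$ and $(2s-1-a)K_{a+1}=-(a+1)K_a$. In both cases, \eqref{eq:kelvin} gives
\begin{equation}\label{eq:inside}
L_0\phi=(a+1)^dK_a\,x^{a-2s}(1-x)^{a'-2s}>0\quad\text{on }(0,1).
\end{equation}
For $x>1$, and for every $\rho$, we have $L_\rho\phi(x)=\int k_\rho^{(d)}(x-x')\Psi(x')\,dx'\ge0$.

We next extend~\eqref{eq:inside} to small $\rho$. Let $\tau\le1$, and let $\psi$ be supported in $[-\tau,\tau]$ with $|\psi^{(i)}|\le C_i\tau^{-i}$. Then
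\[
|L_\rho\psi(x)|\le C\tau(\tau+|x|)^{-1-2s},\qquad|(L_\rho-L_0)\psi(x)|\le C\rho\tau(\tau+|x|)^{-2s}.
\]
For $|x|\le2\tau$ this follows by Fourier inversion. For $|x|>2\tau$ it follows from the bounds $|k_\rho|\le C|x|^{-1-2s}$ and $|k_\rho-k_0|\le C\rho|x|^{-2s}$, which are read off~\eqref{eq:kernel}. A dyadic partition of unity writes $\phi$ as a sum of such functions, with weights $\tau^a$ at the endpoint $0$ and $\tau^{a'}$ at the endpoint $1$. As $a,a'<2s-1$, summation gives
\[
|(L_\rho-L_0)\phi|\le C\rho\bigl(x^{a+1-2s}+(1-x)^{a'+1-2s}\bigr)\quad\text{on }(0,1).
\]
Comparing with~\eqref{eq:inside}, we find $L_\rho\phi>0$ on $(0,1)$ for $\rho\le\rho_0$.

The absolute values of the images of the dyadic pieces under $L_\rho$ sum to at most $C(|x|^{a-2s}+|x-1|^{a'-2s})$. This bound is integrable against $V$. Indeed, near $0$, Lemma~\ref{lem:reg} gives $V=O(|x|^\alpha)$ for all $\alpha<2s-1$, and $a>0$. Near $1$ we have $V=O(|x-1|^2)$, and $a'-2s+2=1-a-d>-1$. We may thus test~\eqref{eq:obstacle} against each piece and sum, which gives
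\[
\int\phi\,d\mu=\int L_\rho\phi\;dV+\int_0^1\Psi\,(-D)^df>0 .
\]
Since $\phi$ vanishes outside $(0,1)$, the proposition follows.

\section{Proof of Proposition~\ref{prop:cascade}}\label{app:cascade}

\emph{Step 1: a growth bound for integer $s$.} Let $n=2s$. The operator $L$ is now differential, and $v=\pm G*((\mu-f)\1_{[0,\infty)})$ near $0$. Here $G$ is causal, with $G(x)\sim x^{n-1}/(n-1)!$ and $G'(x)\sim x^{n-2}/(n-2)!$ as $x\downarrow0$. At a positive zero $z$ we have $v(z)=v'(z)=0$. Hence, as $z\to0$,
\[
\int_{[0,z]}(z-x)^{n-1}d\mu\sim\frac{f(0)z^n}{n},\qquad\int_{[0,z]}(z-x)^{n-2}d\mu\sim\frac{f(0)z^{n-1}}{n-1}.
\]
The quotient is equivalent to $(1-1/n)z$, so $\mu$ charges $(z/2n,z)$. Every interval $[x,2nx]$ with small $x$ therefore contains a zero. The first relation also gives $\mu([0,z/2])\le Cz$. It follows that $\mu([0,x])\le Cx$, and then that $v(x)\le Cx^{2s}$.

\emph{Step 2: rescaling.} Let $s>2$ be arbitrary and $J=(-4,4)$. For small $\rho$, set
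\[
V_\rho(x)=\frac{\chi_*(x)v(\rho x)}{\rho^{2s}A_\rho},\qquad\mu_\rho(B)=\frac{\mu(\rho B)}{\rho A_\rho},
\]
\[
f_\rho(x)=\frac1{A_\rho}\Bigl(f(\rho x)+\int k_1(x'-\rho x)\bigl(1-\chi_*(x'/\rho)\bigr)v(dx')\Bigr),
\]
where $A_\rho>0$ is chosen so that $\|V_\rho\|_1+\sup_J|f_\rho|=1$. By~\eqref{eq:cutoff}, $V_\rho$ solves the obstacle problem $(\rho,f_\rho)$ on $J$, with the measure $\mu_\rho$.

The function $F_\rho=(-D)^df_\rho$ satisfies $F_\rho\ge c\rho^d/A_\rho$ and, by~\eqref{eq:harnack}, $|F_\rho'|\le CF_\rho$. Its values on $J$ are thus comparable with each other. Hence $f_\rho$ is bounded in $C^{d+1}$, and
\begin{equation}\label{eq:Alower}
A_\rho\ge c\rho^d .
\end{equation}
By Lemma~\ref{lem:reg}, every sequence $\rho\to0$ has a subsequence along which $f_\rho\to f_\infty$ in $C^d$, $\mu_\rho\to\mu_\infty$ vaguely on $J$, and $V_\rho\to U$, both weakly on $[0,6]$ and locally in $C^{\lceil s\rceil}(J)$. Such a \emph{limit} $U$ solves the obstacle problem $(0,f_\infty)$, and $\|U\|_1+\sup|f_\infty|=1$. The function $(-D)^df_\infty$ is either positive everywhere or identically zero. For integer $s$, Step~1 gives $c\le A_\rho\le C$, so it is positive.

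\emph{Step 3: two properties of the limits.} For $0\le z<4$, define $h_z=f_\infty+L_0(U\1_{[z,\infty)})$ on $(-4,z)$. By the sign of $k_0^{(d)}$, we have $(-D)^dh_z>0$, except in the degenerate case where $(-D)^df_\infty\equiv0$ and $U\1_{[z,\infty)}=0$.

(P1) \emph{If $U$ vanishes on $(-\infty,z)$, then $h_z>0$. In particular $h_0>0$.} Indeed, $h_z$ is then the density of $\mu_\infty$ on $(-4,z)$, so $h_z\ge0$. Outside the degenerate case, it is positive if $d=0$, and strictly decreasing, hence positive, if $d=1$. In the degenerate case, $U=0$ and $h_z=f_\infty$ is constant, so the normalization forces $h_z=1$.

(P2) \emph{$U$ has no flat zero in $(0,4)$.} Suppose that $z$ is one. In the degenerate case, $h_z=f_\infty$ is a nonnegative constant: it is zero if $d=0$, and at least $h_0$ on $(-4,0)$ if $d=1$, since then $k_0<0$. In all cases, Lemma~\ref{lem:flat} gives $U=0$ on $[0,z]$, and then $h_z>0$ by (P1). Multiply $V_\rho$ by a cutoff supported in $(-z,z)$ and equal to one near $0$. The mass of the product tends to zero, and its source~\eqref{eq:cutoff} tends to $h_z$ uniformly near $0$. By Lemma~\ref{lem:core}, $v$ vanishes near $0$. This contradicts $\min\supp v=0$.

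\emph{Step 4: conclusion.} If (a) failed, $\lceil s\rceil$ distinct zeros of $V_\rho$ would converge to one point of $[1,2]$ along some sequence. By Rolle's theorem this point would be a flat zero of a limit, against (P2).

For (b), take limits along zeros $\rho=z$ of $v$. Then $U(1)=0$, and $U\not\equiv0$ on $(0,1)$ by (P2). Proposition~\ref{prop:gap} gives $\mu_\infty((0,1))>0$ for every such limit. By compactness, there is $c>0$ such that $\mu_z((c,1))\ge c$ for all small zeros $z$. By (a), $\mu$ then has an atom of mass at least $czA_z$ in $(cz,z)$. Given a small $\rho$, apply this to the least zero $z\ge\rho$. The atom is itself a zero, so it lies in $(c\rho,\rho)$. Now~\eqref{eq:Alower} gives (b). We also obtain
\begin{equation}\label{eq:mass}
cA_z\le\mu((0,\rho))/\rho\le CA_\rho,\qquad\rho\le z\le C\rho,
\end{equation}
the upper bound being that of Lemma~\ref{lem:reg}.

For (c), property (P1) and compactness give $\mu_\rho((-3,-1))\ge c$, while $\mu_\rho([-1,1])\le C$. Hence $\mu([-\rho,\rho])\le(1-c)\mu([-3\rho,3\rho])$, and we iterate.

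For integer $s$, (d) follows from~\eqref{eq:mass}. Otherwise, let $H(\rho)$ be the density of $\mu$ at the point $-\rho$. Along any convergent sequence, $H(\rho x)/A_\rho\to h_0(-x)>0$ for $0<x<4$. Thus $H(\rho)$ and $A_\rho$ are comparable. Note that $U\ne0$ by (P2). If $\sin\pi s>0$, then $h_0$ is strictly decreasing for every limit, so that $H(\rho)\le(1-c)H(2\rho)$ and $A_\rho\to0$. If $\sin\pi s<0$, then $f_\rho'\ge-C\rho/A_\rho\to0$, and $L_0U$ is strictly increasing on $(-4,0)$. Now $h_0$ is strictly increasing, so that $H(\rho)\ge(1+c)H(2\rho)$ and $A_\rho\to\infty$. In both cases~\eqref{eq:mass} gives (d).

\section{Proofs of Theorem~\ref{th:structure} and Theorem~\ref{th:sampled}}\label{app:theorems}

We begin with Theorem~\ref{th:structure}. Fix a small $\ell>0$, and then take $r$ small. On $(t_*,T]$, the measure $\mu$ has the continuous density $f_0-r+Lu$. On $[\ell/2,T]$, this density is $f_0+O(r)>0$. Since $g'(t)=(\theta/t-1)g(t)$ for $t>0$, we have
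\begin{equation}\label{eq:slope}
y'\ge y\quad\text{and}\quad y''=g'*f_0'\ge0\qquad\text{on }(0,\ell].
\end{equation}

\emph{The case $\theta\le1$.} Put $Y=y-r+\omega$ on $(-\infty,\ell]$. Where $y\le r/2$, we have $Y<0$. Where $y\ge r/2$, \eqref{eq:slope} gives $Y'>0$ and $2Y'+Y''>0$. Thus $Y$ has a single zero $t'$. On $(-\infty,\ell]$, define
\[
\mu_*=(1+D)^sY_+=(1+D)^{s-2}\bigl[Y'(t')\delta_{t'}+(Y+2Y'+Y'')\1_{t>t'}\bigr].
\]
The operator $(1+D)^{s-2}$ is the identity if $\theta=1$, and the convolution by a gamma density if $\theta<1$. So $\mu_*$ is carried by $[t',\ell]$, has a positive density after $t'$, and has an atom at $t'$ exactly when $\theta=1$.

Let $w_*=g*\mu_*-Y=(-Y)_+$, extended by zero after $\ell$. The function $\check g*w_*$ is positive before $t'$ and zero from $t'$ on. By~\eqref{eq:w}, $w-w_*=\1_{t\le\ell}\;g*(\mu-\mu_*)$ and $\check g*w=u^-$. Therefore
\[
\|w-w_*\|_2^2=\int_{(-\infty,\ell]}(u^--\check g*w_*)\,d(\mu-\mu_*)\le0 .
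\]
Hence $\mu=\mu_*$ on $(-\infty,\ell)$ and $t'=t_*$. This proves the theorem for $\theta\le1$.

\emph{The case $\theta>1$.} We use the reversed time $x=t_*-t$, write $\overline u(x)=u(t_*-x)$, and keep the name $\mu$ for the reflected measure. By~\eqref{eq:ulower}, all positive zeros of $\overline u$ lie in $(0,\ell/2)$. The function $v=\chi_*(\cdot/\ell)\overline u$ has $\min\supp v=0$, and solves the obstacle problem $(1,f)$ on $(-\ell,\ell)$, with
\[
f(x)=f_0(t_*-x)-r+\int k_1(x'-x)\bigl(1-\chi_*(x'/\ell)\bigr)\overline u(x')\,dx' .
\]
This source is absolutely continuous, and it is smooth near $0$ because $t_*>0$. We claim:
\begin{itemize}
\item[(C)] $v$ has a zero $z_0\in(0,\ell)$ such that $(-D)^df>0$ on $(-\ell,z_0)$, and $v$ has no flat zero in $(0,\ell)$.
\end{itemize}

Suppose first that $s$ is not an integer. By~\eqref{eq:ulower}, $\overline u\ge cr\ell^s$ on $[6\ell,7\ell]$. This interval contributes at least $cr\ell^{-s-d}$ to $(-D)^df$. The contributions of $f_0$ and of the rest of $(0,\infty)$ are nonnegative. That of $(-\infty,0)$ is $O(r)$, uniformly in $\ell$, since $\overline u=0$ on $[-1,0]$. So $(-D)^df>0$ on $(-\ell,\ell)$ if $\ell$ was chosen small, and Lemma~\ref{lem:flat} excludes flat zeros. If $\overline u$ had no positive zero then, in the original time, $g*\mu$ would vanish before $t_*$. This function is of class $C^1$, since $\theta>1$. By~\eqref{eq:fit} we would get $y'(t_*)=o(r)$, whereas $y'(t_*)\ge y(t_*)\ge r-o(r)$. This proves (C).

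Suppose next that $s\ge3$ is an integer. Then $f(x)=f_0(t_*-x)-r$ is nonincreasing on $(-\ell,\infty)$. Let $x_c=\inf\{x\ge0\,;\ f(x)\le0\}$. The function $\psi(x)=x(x-x_c)e^{-x}$ is annihilated by $L$, and $\overline u\1_{x>0}$ is bounded. Hence
\[
\int_{[0,\infty)}\psi\,d\mu=\int_0^\infty\psi f<0 .
\]
So $x_c>0$ and $\mu$ charges $(0,x_c)$, which provides $z_0$. Lemma~\ref{lem:flat} excludes flat zeros in $(0,x_c]$. Let $z>x_c$ be a flat zero, and put $\overline w=(1+D)^s\overline u=r-e(t_*-\cdot)$. On $[x_c,z]$ we have $y(t_*-x)\le r\int_0^{t_*}g\le r/2$, and so $\overline w\ge r/2$. Integration backwards from $z$ gives $v\le C(z-x_c)^{s-1/2}\|\overline w\|_{L^2(0,z)}$ on the same interval. The first identity in~\eqref{eq:flat} now yields
\[
0<\|\overline w\|_{L^2(0,z)}^2=-\int_0^zfv\le r\int_{x_c}^zv\le C\ell^s\|\overline w\|_{L^2(0,z)}^2,
\]
which is impossible for small $\ell$. This proves (C).

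By (C), the zeros of $v$ in $(0,\ell)$ are isolated. Take $\ell\le\rho_0$. If there were a least positive zero $z$, then Proposition~\ref{prop:gap}, applied to $v(z\,\cdot)$, would produce a smaller one. The zeros therefore form a sequence decreasing to $0$, and Proposition~\ref{prop:cascade} applies. Its parts (a) and (c) give $z_k\le Ce^{-ck}$, $m_k\le Ce^{-ck}$ and $\mu(\{0\})=0$, and hence the upper bound in~\eqref{eq:count}. Part (b) gives an atom of mass at least $c^{2i+1}$ in $(c^{i+1},c^i)$ for every large $i$, and hence both lower bounds. Part (d) is the last assertion of (iii). Finally, the density $f+Lv$ of $\mu$ on $(-\ell,0)$ is nonnegative and satisfies $(-D)^d(f+Lv)>0$, so it is positive. Theorem~\ref{th:structure} is proved.

\medskip
We turn to Theorem~\ref{th:sampled}. The passage from the grid to continuous time through the KKT conditions follows the approach of~\cite{DP17}. Let $\nabla$ be the difference quotient of step $\Delta t$, and put
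\[
\zeta_{k,j}=\Delta t\sum_ig_j(t_i-t_k)\varepsilon_i .
\]
These Gaussian variables have variance $O(\Delta t)$. For an integer $m<s$, the derivative $g^{(m)}$ belongs to $L^1\cap L^q$ for some $q>1$, and $\nabla^mg$ is a local average of $g^{(m)}$. Hence $\Delta t\sum_i|\nabla^mg(i\Delta t)|=O(1)$ and $\Delta t\sup|\nabla^mg|=O(\Delta t^{1-1/q})$. The variance of $\nabla^m\zeta_{k,1}$ is thus $O(\Delta t^{1-1/q})$. By a union bound,
\begin{equation}\label{eq:noise}
\max_{k,j}|\zeta_{k,j}|+\max_{k,\,m<s}|\nabla^m\zeta_{k,1}|\to0
\end{equation}
in probability. By passing to subsequences, it is enough to argue for deterministic noise satisfying~\eqref{eq:noise}.

Put $\widehat\mu_j=\sum_k\widehat\beta_{k,j}\delta_{t_k}$ and $\widehat e=y-\sum_jg_j*\widehat\mu_j$. Up to a constant, the value of~\eqref{eq:lasso} is
\[
\frac{\Delta t}2\sum_i\widehat e(t_i)^2+\sum_{k,j}(r-\zeta_{k,j})\widehat\beta_{k,j}.
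\]
Comparison with $\bbe=0$ shows that the masses of the $\widehat\mu_j$ are bounded. Along a subsequence they converge vaguely, and $\widehat e$ converges boundedly and locally uniformly. The KKT conditions of~\eqref{eq:lasso} read
\[
\widehat u_{k,j}\eqdef r-\zeta_{k,j}-\Delta t\sum_ig_j(t_i-t_k)\widehat e(t_i)\ge0,\qquad\widehat u_{k,j}\widehat\beta_{k,j}=0 .
\]
In the limit they give~\eqref{eq:kkt} on $[t_0,\infty)$. The limit thus minimizes~\eqref{eq:blasso} among measures on $[t_0,\infty)$. By~\eqref{eq:ulower}, the unrestricted minimizers are supported there when $r$ is small, so the limit is one of them. No mass escapes to infinity, because Fatou's lemma gives
\[
\limsup\sum_{k,j}(r-\zeta_{k,j})\widehat\beta_{k,j}=\limsup\Delta t\sum_i\widehat e(t_i)\bigl(y(t_i)-\widehat e(t_i)\bigr)\le\langle e,y-e\rangle=r\sum_j\mu_j(\R).
\]
For fixed $\eta>0$, the retained blocks therefore stay bounded, and they can accumulate only at atoms of $\sum_j\mu_j$ of mass at least $\eta$. With Theorem~\ref{th:structure}(i), this proves (i).

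Let now $\theta>1$, and consider an atom $t_*-z_k$. Near it $u_j>0$ for $j\ge2$, so these shapes are inactive. The atom is not flat, so $u^{(m)}\ne0$ on a small neighborhood, for some $m<s$. The step function with values $\nabla^mg(i\Delta t)$ converges to $g^{(m)}$ in $L^1$. Together with~\eqref{eq:noise}, this shows that $\nabla^m\widehat u_{\cdot,1}\to u^{(m)}$ locally uniformly. A sequence whose $m$-th differences have a strict constant sign has at most $m$ zeros. Hence the neighborhood eventually contains fewer than $s$ nonzero blocks, and their total weight tends to $m_k$. It follows that, eventually,
\[
\bigl|\{k\,;\ m_k>s\eta\}\bigr|\le\widehat M_T\le s\,\bigl|\{k\,;\ m_k\ge\eta\}\bigr| ,
\]
and~\eqref{eq:count} gives the bounds on $\widehat M_T$. The last declared arrival eventually lies within distance one of the compact set which supports all minimizers of~\eqref{eq:blasso}. This set does not depend on $\eta$, which gives the bound on $\widehat\lambda$. Finally, the lower bound on $\widehat M_T$ holds simultaneously for all thresholds in $[0,\eta]$, and this proves the last assertion.

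\begin{thebibliography}{99}

\bibitem{STR} Y.~Sepulcre, T.~Trigano, and Y.~Ritov, ``Sparse regression algorithm for activity estimation in $\gamma$ spectrometry,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013; arXiv:1202.6011.

\bibitem{BP} K.~Bredies and H.~K. Pikkarainen, ``Inverse problems in spaces of measures,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~19, pp.~190--218, 2013.

\bibitem{DP15} V.~Duval and G.~Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol.~15, pp.~1315--1355, 2015.

\bibitem{DP17} V.~Duval and G.~Peyr\'e, ``Sparse spikes deconvolution on thin grids,'' arXiv:1503.08577, 2015.

\bibitem{DDP} Q.~Denoyelle, V.~Duval, and G.~Peyr\'e, ``Support recovery for sparse deconvolution of positive measures,'' arXiv:1506.08264, 2015.

\bibitem{JLS} D.~H. Jacobson, M.~M. Lele, and J.~L. Speyer, ``New necessary conditions of optimality for control problems with state-variable inequality constraints,'' \emph{J. Math. Anal. Appl.}, vol.~35, pp.~255--284, 1971.

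\bibitem{Rob} H.~Robbins, ``Junction phenomena for optimal control with state-variable inequality constraints of third order,'' \emph{J. Optim. Theory Appl.}, vol.~31, pp.~85--99, 1980.

\bibitem{Wang} Y.~Wang, C.~Hu, Z.~Li, Y.~Lin, S.~Lin, and S.~He, ``Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints,'' arXiv:2403.17675, 2024.

\bibitem{DHP} D.~Danielli, A.~Haj Ali, and A.~Petrosyan, ``The obstacle problem for a higher order fractional Laplacian,'' arXiv:2305.07201, 2023.

\bibitem{Frank} R.~L. Frank, ``Minimizers for a one-dimensional interaction energy,'' \emph{Nonlinear Anal.}, vol.~216, 2022.

\bibitem{Bernis} F.~Bernis, ``Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$,'' \emph{Comm. Partial Differential Equations}, vol.~9, pp.~271--312, 1984.

\bibitem{SKM} S.~G. Samko, A.~A. Kilbas, and O.~I. Marichev, \emph{Fractional Integrals and Derivatives: Theory and Applications}. Gordon and Breach, 1993.

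\end{thebibliography}

\end{document}
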